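\documentclass[onecolumn,amsmath,amssymb,pra,nofootinbib]{revtex4}
\usepackage{theorem}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\qed}{\hfill$\square$}
\newenvironment{proof}{\noindent{\em Proof.\ }}{\qed\par\vspace{2ex}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cS}{{\cal S}}

\begin{document}

\title{Unbounded Nonadditivity of the Private and Quantum Capacities
of Less Noisy Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A quantum channel is less noisy if its complementary channel has zero private
capacity. Watanabe proved that both the private and the quantum capacity of
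such a channel equal its single letter coherent information. We show that this
additivity does not extend to two different less noisy channels, even
approximately. For every sufficiently small $q>0$, we construct a conjugate
degradable, hence less noisy, channel with qutrit input and capacity at most
$q$, whose quantum capacity together with the 50\% erasure channel is at least
$\sqrt q/200$. Tensor powers give two less noisy channels with arbitrarily
small capacities and arbitrarily large joint capacity. Conversely, suppose that
a channel has input dimension $d$, coherent information at most $q\le 1/400$,
and a complementary channel with positive partial transpose. Then it adds at
most $10d\sqrt q\log(1/q)$ to the quantum capacity of any other channel. The
exponent $1/2$ is therefore optimal for conjugate degradable channels of
bounded input dimension.
\end{abstract}

\maketitle

\section{Introduction}

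The rates at which a noisy quantum channel can carry quantum states and secret
messages are its quantum capacity and its private capacity. The known formulae
for them \cite{lloyd,shor,devetak,cai} require an optimization over arbitrarily
many channel uses. Moreover, the capacity of two channels used together may
exceed the sum of their capacities \cite{smith-yard,lwzg}. It is therefore
useful to know on which classes of channels these two difficulties are absent.

Both are absent for degradable channels, whose receiver can simulate the
environment. Their capacities have a single letter formula, and the capacities
of two different degradable channels add \cite{devetak-shor,smith}. The quantum
capacity behaves in the same way on conjugate degradable channels, whose
receiver can simulate the environment up to transposition \cite{bradler}, and
on informationally degradable channels \cite{cross,smith-wu}.

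Watanabe \cite{watanabe} called a channel {\em more capable} if its
complementary channel has zero quantum capacity, and {\em less noisy} if its
complementary channel has zero private capacity. The less noisy class contains
the degradable and the conjugate degradable channels. He proved that the two
capacities of a more capable channel are equal, and that for a less noisy
channel they are given by the coherent information of one use. His additivity
proof compares blocks of uses of one channel, and it does not apply to two
different members of the class.

Less noisy channels that are not degradable were found only recently, by Zhu
and Wang \cite{zhu-wang-1}. The same authors then exhibited two channels of
zero private capacity whose product has positive private capacity
\cite{zhu-wang-2}; see \cite{uhe,hirche} for more examples and
\cite{hirche-leditzky} for the link between the two problems. Passing to the
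complementary channels, this means that the less noisy class is not closed
under tensor products. These results do not tell us how large the capacity of a
product of less noisy channels can be in terms of the capacities of the
factors. One could still hope that Watanabe's formula controls the product up
to a constant factor, or at least through some function.

Without the less noisy condition, large violations of additivity are well
known. A channel of small private capacity can have a large quantum capacity
together with the 50\% erasure channel \cite{lwzg,smith-smolin}, and a channel
and its complement can be superadditive at the same time
\cite{singh-strelchuk}. The constructions of \cite{lwzg,smith-smolin} use random
unitaries in large dimension to make the classical capacity small. They do not
provide a complementary channel whose private capacity is exactly zero.

In this paper, we show that no function of the capacities of two less noisy
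channels bounds their joint capacity. The basic example is a conjugate
degradable channel with qutrit input and a small parameter $\theta$. Its
capacity is at most $\theta^2$, while its capacity together with the 50\%
erasure channel is at least $\theta/100$. We also prove that this square root
behavior cannot be exceeded, apart from a logarithm, by any channel of bounded
input dimension whose complementary channel has positive partial transpose
(PPT). This covers all conjugate degradable channels of bounded input
dimension.

Section~\ref{sec:pre} fixes the notation and lists the known results that we
use. The three theorems are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proof}. Section~\ref{sec:conclusion} describes what remains
open.

\section{Preliminaries}
\label{sec:pre}

Logarithms are natural. All systems are finite dimensional, except for the
outputs of one auxiliary channel in Section~\ref{sec:lattice}.

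An isometry $U$ from ${\cal H}_A$ to ${\cal H}_B\otimes{\cal H}_E$ defines a
channel $\cN_B(\rho)=\Tr_E U\rho U^*$ and its complementary channel
$\cN_E(\rho)=\Tr_B U\rho U^*$. If $R$ purifies the input $\rho$, the coherent
information is
\begin{equation}
I_c(A\rangle B)_\rho=H(B)-H(E)=H(R|E).
\label{eq:Ic}
\end{equation}
Let $Q^{(1)}(\cN_B)$ be its maximum over $\rho$, and let $C_p^{(1)}(\cN_B)$ be
the maximum of $I(X;B)-I(X;E)$ over input ensembles with classical label $X$.
The quantum and private capacities are \cite{lloyd,shor,devetak,cai}
\[
Q(\cN_B)=\sup_n\frac1nQ^{(1)}(\cN_B^{\otimes n}),\qquad
C_p(\cN_B)=\sup_n\frac1nC_p^{(1)}(\cN_B^{\otimes n}).
\]
They satisfy $Q\le C_p$ and $Q(\cN_B^{\otimes n})=nQ(\cN_B)$.

Let $\cT$ be the transposition in a fixed basis of ${\cal H}_E$. The channel
$\cN_B$ is conjugate degradable if $\cD\circ\cN_B=\cT\circ\cN_E$ for some
channel $\cD$. This property passes to tensor powers. It implies that $\cN_E$
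is PPT, which means that $\cT\circ\cN_E$ is completely positive. We use the
following results of Watanabe \cite{watanabe}.
\begin{itemize}
\item[(W1)] Every conjugate degradable channel is less noisy, that is,
$C_p(\cN_E)=0$. Every less noisy channel satisfies
$C_p(\cN_B)=Q(\cN_B)=Q^{(1)}(\cN_B)$ (Theorem~2 and the remark after it).
\item[(W2)] The coherent information is concave in $\rho$ if and only if
$C_p^{(1)}(\cN_E)=0$. In that case it is nonnegative, and
$C_p^{(1)}(\cN_B)=Q^{(1)}(\cN_B)$ (Propositions~3 and~1).
\end{itemize}

The 50\% erasure channel with input dimension $D$ is denoted by $\cE_D$. It
gives its input to the receiver or to the environment with equal probability,
and gives an erasure flag to the other party. It is its own complementary
channel. Hence it is degradable and less noisy, and both of its capacities are
zero.

We need three further tools. First, if
$\frac12\|\rho_{RE}-\rho'_{RE}\|_1\le\epsilon\le1$, then \cite{winter}
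\begin{equation}
|H(R|E)_\rho-H(R|E)_{\rho'}|\le2\epsilon\log\dim{\cal H}_R
+(1+\epsilon)h_2\Bigl(\frac{\epsilon}{1+\epsilon}\Bigr),
\label{eq:afw}
\end{equation}
where $h_2$ is the binary entropy. The bound does not involve
$\dim{\cal H}_E$. By truncating $E$, it extends to states of finite entropy
with an infinite dimensional separable ${\cal H}_E$. Second, the relative
entropy is at most the sandwiched R\'enyi divergence of order two
\cite{renyi}, which gives
\begin{equation}
e^{-H(R|E)}\le\Tr\bigl[(\rho_E^{-1/4}\rho_{RE}\,\rho_E^{-1/4})^2\bigr].
\label{eq:renyi}
\end{equation}
Third, Winter and Yang \cite[Theorem~17]{winter-yang} proved that all channels
$\cN_B$ and $\cM$ satisfy
\begin{equation}
Q(\cN_B\otimes\cM)\le Q(\cM)+\max_{\psi_{RA}}
E_F\bigl((\mathrm{id}\otimes\cN_B)(\psi_{RA})\bigr),
\label{eq:wy}
\end{equation}
where $\psi_{RA}$ is pure and $E_F$ is the entanglement of formation between
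$R$ and $B$.

\section{Main Statements}
\label{sec:main}

Our first theorem is the example.

\begin{theorem}
\label{thm:example}
Let $k\ge250$ and $n\ge1$ be integers. There is a conjugate degradable channel
$\cN_B$ with input dimension $3^n$ such that
\[
C_p(\cN_B)=Q(\cN_B)\le\frac{n}{k^2},\qquad C_p(\cN_E)=0,
\]
and
\[
Q(\cN_B\otimes\cE_{2^n})\ge\frac{n}{100k},\qquad
Q(\cN_E\otimes\cE_{2^n})\ge\frac{n}{100k}.
\]
\end{theorem}

For $n=1$, the inputs are a qutrit and a qubit, and the joint capacity is at
least $k/100$ times the sum of the individual capacities. For
$n=\lfloor k^{3/2}\rfloor$ and $k\to\infty$, the individual capacities tend to
zero and the joint capacity tends to infinity. Since $C_p\ge Q$, both remarks
apply to the private capacity as well. The last inequality of the theorem shows
that the product is also arbitrarily far from being more capable, in the sense
that its complementary channel has arbitrarily large quantum capacity.

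The less noisy condition is an inequality for every number of channel uses. The
next theorem shows that if it is assumed for one use only, then the single
letter formula gives no upper bound at all.

\begin{theorem}
\label{thm:one-letter}
For all $\epsilon>0$ and $K>0$, there is a channel $\cS_B$ with concave
coherent information such that
\[
C_p^{(1)}(\cS_E)=0,\qquad C_p^{(1)}(\cS_B)=Q^{(1)}(\cS_B)\le\epsilon,
\qquad Q(\cS_B)\ge K,\qquad Q(\cS_E)\ge K.
\]
\end{theorem}

Our last theorem is a converse to Theorem~\ref{thm:example}.

\begin{theorem}
\label{thm:converse}
Suppose that $\cN_B$ has input dimension $d$, that $\cN_E$ is PPT, and that
$Q^{(1)}(\cN_B)\le q$ with $0<q\le1/400$. Then every channel $\cM$ satisfies
\[
Q(\cN_B\otimes\cM)\le Q(\cM)+10\,d\sqrt q\,\log\frac1q.
\]
\end{theorem}

To compare the two bounds, let $\gamma_d(q)$ be the supremum of
$Q(\cN_B\otimes\cM)-Q(\cM)$ over all channels $\cM$ and all conjugate
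degradable $\cN_B$ with input dimension at most $d$ and $Q(\cN_B)\le q$. Take
$n=1$ and $k=\lceil q^{-1/2}\rceil$ in Theorem~\ref{thm:example}. Together with
Theorem~\ref{thm:converse}, this gives
\begin{equation}
\frac{\sqrt q}{200}\le\gamma_d(q)\le10\,d\sqrt q\,\log\frac1q
\qquad(d\ge3,\ 0<q\le250^{-2}).
\label{eq:law}
\end{equation}

The idea of the example is as follows. The three input letters are points of a
plane, and both parties see the point through Gaussian noise. The receiver's
signal is displaced by a fraction $\theta$ of its length, at a right angle to
itself. This lengthens the signal only at order $\theta^2$, but it rotates the
signal at order $\theta$. A rotation of the whole plane changes no entropy, so
the capacity is of order $\theta^2$. With the erasure channel, the sender can
arrange that only one of the two coordinate axes is rotated. The angle between
the axes then changes, and the entropy changes at order $\theta$.

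The example was suggested by the PPT Gaussian channels for which Smith, Smolin,
and Yard \cite{ssy} found superactivation. The proof of
Theorem~\ref{thm:converse} rests on an entropic and approximate analogue of the
theorem that a PPT state is separable when its rank equals the rank of its
larger marginal \cite{hlvc}.

\section{Proof of Theorems}
\label{sec:proof}

\subsection{Properties of a lattice channel}
\label{sec:lattice}

For a pure state $\psi_{AVW}$ whose part $A$ is sent through the channel, we
write
\begin{equation}
\Delta=H(BV)-H(EV)=H(W|E)-H(V|E).
\label{eq:Delta}
\end{equation}
We begin with the standard way of using the erasure channel as a symmetric side
channel \cite{ssw,smith-yard}.

\begin{proposition}
\label{prop:erasure}
If $V$ and $W$ have dimension $D$, then
\[
Q(\cN_B\otimes\cE_D)\ge\tfrac12\bigl[\Delta+I_c(A\rangle B)\bigr],\qquad
Q(\cN_E\otimes\cE_D)\ge\tfrac12\bigl[\Delta-I_c(A\rangle B)\bigr].
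\]
\end{proposition}
\begin{proof}
Send $AV$ through $\cN_B\otimes\cE_D$. The entropies of the flags cancel, so
the coherent information is $\frac12[H(BV)-H(E)]+\frac12[H(B)-H(EV)]$. This is
the first bound. Sending $AW$ through $\cN_E\otimes\cE_D$ gives
$\frac12[H(EW)-H(B)]+\frac12[H(E)-H(BW)]$. This is the second bound, because
$H(EW)=H(BV)$ and $H(BW)=H(EV)$.
\end{proof}

Fix $k\ge250$ and put $\theta=1/k$. In $\mathbb R^2$, let $v_0=(0,0)$,
$v_1=(1,0)$, and $v_2=(0,1)$. Let $J$ be the rotation with $Jv_1=v_2$ and
$Jv_2=-v_1$. For an integer $L\ge1$, set
\[
\Lambda=\frac1{kL}\mathbb Z^2,\qquad
\varphi(u)=\frac{e^{-|u|^2/2}}{2\pi},\qquad
\kappa=\sum_{u\in\Lambda}\varphi(u),\qquad
g(u)=\sqrt{\varphi(u)/\kappa}.
\]
The lattice $\Lambda$ contains $Jv_a$ and $\theta v_a$. Define
$U:\mathbb C^3\to\ell^2(\Lambda)\otimes\ell^2(\Lambda)$ by
\begin{equation}
U\ket a=\sum_{u\in\Lambda}g(u-Jv_a)\,\ket{u+\theta v_a}_B\ket u_E,
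\qquad a=0,1,2.
\label{eq:U}
\end{equation}
These are unit vectors. They are orthogonal because the difference of the two
labels determines $a$. Thus $U$ is an isometry, and we denote its two channels
by $\cL_B$ and $\cL_E$. Their outputs are dominated by $\cL_B(1)$ and
$\cL_E(1)$, which are diagonal with Gaussian tails. Hence all the entropies
below are finite.

In this subsection, limits and $o(1)$ terms refer to $L\to\infty$ with $k$
fixed. Since $(kL)^{-2}\kappa\to1$, a sum
$\kappa^{-1}\sum_{u\in\Lambda}f(u)$ tends to $\int f$ whenever $f$ is
continuous and has Gaussian decay. The convergence is uniform over
equicontinuous families with a common Gaussian bound.

For a linear map $\Phi$ on $3\times3$ matrices, we use the norm
$\|\Phi\|=\sum_{a,b}\|\Phi(\ket a\bra b)\|_1$. It bounds the diamond norm and
the trace norm of the Choi matrix. It is unchanged by transposing the output,
and it does not increase when a channel is applied to the output. Transposition
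is taken in the lattice basis.

\begin{proposition}
\label{prop:approx}
There are channels $\cD$, depending on $L$, such that
$\|\cD\circ\cL_B-\cT\circ\cL_E\|\to0$.
\end{proposition}
\begin{proof}
For all $f,s,t\in\mathbb R^2$, we have
\begin{equation}
g(f+\theta s-Jt)\,g(f+\theta t-Js)=g(f+\theta s-Js)\,g(f+\theta t-Jt).
\label{eq:exchange}
\end{equation}
Indeed, the sums of the squared norms of the arguments on the two sides differ
by $2\theta\langle s-t,J(s-t)\rangle=0$.

For $u,f\in\Lambda$, define
\[
K_u\ket a=g(u-Jv_a)\ket{u+\theta v_a},\qquad
K'_f\ket a=g(f+\theta v_a-Jv_a)\ket{f+\theta v_a}.
\]
The $K_u$ are Kraus operators of $\cL_B$. From Eq.~(\ref{eq:U}),
\[
\cL_E(\ket a\bra b)=\sum_{f\in\Lambda}g(f+\theta v_b-Jv_a)\,
g(f+\theta v_a-Jv_b)\,\ket{f+\theta v_b}\bra{f+\theta v_a}.
\]
By Eq.~(\ref{eq:exchange}), the transpose of this operator is
$\sum_fK'_f\ket a\bra b(K'_f)^*$. So $\cT\circ\cL_E$ is a channel with Kraus
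operators $K'_f$.

For $t\in k\Lambda$ and a constant $c>0$, define an operator on
$\ell^2(\Lambda)$ by
\[
D_t\ket w=c\,g(w-\theta t-Jt)\ket{w-\theta t}.
\]
Eq.~(\ref{eq:exchange}) with $s=v_a$ gives
$D_tK_{f+\theta t}=c\,g(f+\theta t-Jt)K'_f$. Therefore
\[
\sum_tD_t^*D_t=\sum_wr_+(w)\ket w\bra w,\qquad
\sum_tD_t\cL_B(\rho)D_t^*=\sum_fr_-(f)\,K'_f\rho(K'_f)^*,
\]
where
\[
r_+(w)=c^2\sum_{t\in k\Lambda}g\bigl(w-(\theta+J)t\bigr)^2,\qquad
r_-(f)=c^2\sum_{t\in k\Lambda}g\bigl(f+(\theta-J)t\bigr)^2.
\]
The lattices $(\theta\pm J)k\Lambda=(1\pm kJ)\Lambda$ have index $1+k^2$ in
$\Lambda$, and their meshes tend to zero. Both sums over $t$ are therefore
Riemann sums that tend to $1/(1+k^2)$. By periodicity, this holds uniformly in
$w$ and $f$. Hence we can choose $c$ so that $1-o(1)\le r_\pm\le1$ everywhere.

Now put
\[
\cD(X)=\sum_tD_tXD_t^*+\Tr\Bigl[\Bigl(1-\sum_tD_t^*D_t\Bigr)X\Bigr]\ket0\bra0.
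\]
This is a channel. The map $\cD\circ\cL_B-\cT\circ\cL_E$ is a difference of two
completely positive maps, each of which sends every state to an operator of
trace $o(1)$. Its norm therefore tends to zero.
\end{proof}

We next make the outputs finite dimensional and the simulation exact.

\begin{proposition}
\label{prop:exact}
For each $L$ there is a finite dimensional conjugate degradable channel $\cN_B$
with qutrit input, whose environment is a coordinate subspace of
$\ell^2(\Lambda)$, such that $\|\cN_E-\cL_E\|\to0$.
\end{proposition}
\begin{proof}
Restrict the sum in Eq.~(\ref{eq:U}) to a large finite set and normalize the
three vectors. They remain orthogonal. We obtain an isometry $U'$ with
$\|U'-U\|_\infty\le1/L$. Its channels $\cL'_B$ and $\cL'_E$ have outputs in
finite dimensional coordinate subspaces ${\cal H}_{B'}$ and ${\cal H}_E$. Let
$\cD'$ be the restriction of $\cD$ to $B'$, followed by a channel into
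${\cal H}_E$ that fixes the operators supported on ${\cal H}_E$. By
Proposition~\ref{prop:approx}, the map
\[
\Phi=\cT\circ\cL'_E-\cD'\circ\cL'_B
\]
satisfies $\|\Phi\|\to0$. If $\Phi=0$, we take $\cN_B=\cL'_B$.

Otherwise, let $X=\sum_{a,b}\ket a\bra b\otimes\Phi(\ket a\bra b)$. This matrix
is Hermitian, and $\Tr_EX=0$. Put $\lambda=3\|X\|_1=o(1)$ and
$\omega=\Tr_A|X|/\|X\|_1$. Averaging $|X|$ over the nine Weyl operators on $A$,
one of which is the identity, shows that
\[
|X|\le3\,(1\otimes\Tr_A|X|)=\lambda\,(1\otimes\omega).
\]
Thus $1\otimes\omega+X/\lambda\ge0$, and
${\cal F}(\rho)=\omega\Tr\rho+\Phi(\rho)/\lambda$ is a channel.

Let $\chi_{E'E}$ purify the state $\omega^T$ on $E$, and let $A'$ be a copy of
$A$. Set ${\cal H}_B={\cal H}_{B'}\oplus({\cal H}_{A'}\otimes{\cal H}_{E'})$,
and define $\cN_B$ by the isometry
\[
\ket\psi\mapsto\frac{U'\ket\psi+\sqrt\lambda\,\ket\psi_{A'}\ket\chi_{E'E}}
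{\sqrt{1+\lambda}}.
\]
The two terms lie in orthogonal subspaces of the receiver, so
\[
\cN_E(\rho)=\frac{\cL'_E(\rho)+\lambda\,\omega^T\Tr\rho}{1+\lambda}.
\]
In particular, $\|\cN_E-\cL_E\|\to0$. Let the receiver measure which summand of
${\cal H}_B$ is occupied, and apply $\cD'$ to $B'$ or ${\cal F}$ to $A'$
accordingly. The result is
\[
\frac{\cD'\circ\cL'_B(\rho)+\lambda{\cal F}(\rho)}{1+\lambda}
=\frac{\cT\circ\cL'_E(\rho)+\lambda\,\omega\Tr\rho}{1+\lambda}
=\cT\circ\cN_E(\rho).
\]
Hence $\cN_B$ is conjugate degradable.
\end{proof}

By Eqs.~(\ref{eq:Ic}) and (\ref{eq:Delta}), the quantities $I_c$ and $\Delta$
are built from entropies of systems of fixed dimension conditioned on $E$. By
Eq.~(\ref{eq:afw}), their values for $\cN_B$ and for $\cL_B$ differ by $o(1)$,
uniformly in the input state. This allows us to compute with $\cL_B$.

\begin{proposition}
\label{prop:capacity}
The channels of Proposition~\ref{prop:exact} satisfy
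$Q^{(1)}(\cN_B)\le\log(1+\theta^2)+o(1)$.
\end{proposition}
\begin{proof}
Up to a global phase, every diagonal unitary on $\mathbb C^3$ has the form
$\ket a\mapsto e^{i\langle\alpha,\theta v_a\rangle}\ket a$ with
$\alpha\in\mathbb R^2$. The isometry $U$ turns it into the product of the local
unitaries $\ket w_B\mapsto e^{i\langle\alpha,w\rangle}\ket w_B$ and
$\ket u_E\mapsto e^{-i\langle\alpha,u\rangle}\ket u_E$. So the coherent
information of $\cL_B$ is invariant under diagonal unitaries, and that of
$\cN_B$ is invariant up to $o(1)$. The latter is concave by (W1) and (W2).
Averaging over the diagonal unitaries, we see that it suffices to bound the
coherent information of $\cL_B$ on diagonal inputs $\sum_a\pi_a\ket a\bra a$.

For such an input, both outputs are diagonal. Their entries are
$\sum_a\pi_ag(w-(\theta+J)v_a)^2$ and $\sum_a\pi_ag(u-Jv_a)^2$. Let $v$ equal
$v_a$ with probability $\pi_a$, let $Z$ be an independent standard Gaussian
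vector in $\mathbb R^2$, and let $h$ denote differential entropy. Uniformly in
$\pi$,
\[
H(B)=\log\kappa+h\bigl((\theta+J)v+Z\bigr)+o(1),\qquad
H(E)=\log\kappa+h(Jv+Z)+o(1).
\]
With $\beta=\sqrt{1+\theta^2}$, both $J$ and $(\theta+J)/\beta$ are rotations.
Thus $H(B)-H(E)$ tends to
\[
h(\beta v+Z)-h(v+Z)=2\log\beta+h(v+Z/\beta)-h(v+Z)\le\log(1+\theta^2).
\]
The last step holds because adding independent noise does not decrease
differential entropy.
\end{proof}

\begin{proposition}
\label{prop:Delta}
Let $V$ and $W$ be qubits, and let
\[
\ket\psi_{AVW}=\frac1{\sqrt3}
\bigl(\ket0\ket{00}+\ket1\ket{10}+\ket2\ket{01}\bigr).
\]
For this state, the channels of Proposition~\ref{prop:exact} satisfy
$\Delta\ge2\theta/81-o(1)$.
\end{proposition}
\begin{proof}
We compute $\Delta$ for $\cL_B$. The output vector has terms indexed by
$u\in\Lambda$ and by the values $(i,j)\in\{(0,0),(1,0),(0,1)\}$ of $VW$. With
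$w=u+j\theta v_2$, it reads
\[
\frac1{\sqrt3}\sum_{w\in\Lambda}\sum_{(i,j)}g(w-i\xi-j\zeta)\,
\ket{w+i\theta v_1,\,i}_{BV}\,\ket{w-j\theta v_2,\,j}_{EW},
\]
where $\xi=Jv_1$ and $\zeta=(\theta+J)v_2$. Across the cut between $BV$ and
$EW$, the coefficient matrix is therefore the direct sum over $w$ of the
matrices
\[
\frac1{\sqrt\kappa}\begin{pmatrix}\sqrt z&\sqrt y\\ \sqrt x&0\end{pmatrix},
\qquad
(x,y,z)=\tfrac13\bigl(\varphi(w-\xi),\varphi(w-\zeta),\varphi(w)\bigr).
\]
Without the factor $\kappa^{-1/2}$, the squared singular values $\lambda_\pm$
of this matrix have sum $s=x+y+z$ and product $xy$. Define
\[
F(x,y,z)=-\lambda_+\log\lambda_+-\lambda_-\log\lambda_-.
\]
This function is symmetric in $x$ and $y$, and
\begin{equation}
F(cx,cy,cz)=cF(x,y,z)-cs\log c\qquad(c>0).
\label{eq:homog}
\end{equation}
It follows that $H(BV)=\log\kappa+S(\xi,\zeta)+o(1)$, where
\[
S(\xi,\zeta)=\int F\bigl(\tfrac13\varphi(w-\xi),\tfrac13\varphi(w-\zeta),
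\tfrac13\varphi(w)\bigr)\,dw.
\]
The same computation with $V$ and $W$ exchanged gives
$H(EV)=H(BW)=\log\kappa+S(\xi',\zeta')+o(1)$, where $\xi'=Jv_2$ and
$\zeta'=(\theta+J)v_1$. These vectors satisfy
\[
|\xi|^2=|\xi'|^2=1,\qquad|\zeta|^2=|\zeta'|^2=1+\theta^2,\qquad
\langle\xi,\zeta\rangle=\theta,\qquad\langle\xi',\zeta'\rangle=-\theta.
\]

For $|r|\le\theta$, let $(Z_1,Z_2)$ be a centered Gaussian pair with variances
$1$ and $1+\theta^2$ and covariance $r$. From now on, put
\[
x=\tfrac13e^{Z_1-1/2},\qquad y=\tfrac13e^{Z_2-(1+\theta^2)/2},\qquad
z=\tfrac13,\qquad \Psi(r)=\mathbb E\,F(x,y,z).
\]
Applying Eq.~(\ref{eq:homog}) with $c=\varphi(w)$ gives
\[
S(\xi,\zeta)=\Psi(\theta)+\log(2\pi e)+\tfrac16(|\xi|^2+|\zeta|^2),
\]
and likewise for $S(\xi',\zeta')$ with $\Psi(-\theta)$. Hence
\begin{equation}
\Delta=\Psi(\theta)-\Psi(-\theta)+o(1).
\label{eq:Psi}
\end{equation}

It remains to bound $\Psi'$ from below. The identity
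$-\lambda\log\lambda=\int_0^\infty[\log(1+\lambda/t)-\lambda\log(1+1/t)]\,dt$
gives
\[
F(x,y,z)=\int_0^\infty\Bigl[\log\frac{t^2+st+xy}{t^2}
-s\log\Bigl(1+\frac1t\Bigr)\Bigr]dt.
\]
Since $t^2+st+xy=(t+x)(t+y)+zt$ and $xy\le s^2/4$, we obtain
\[
\frac{\partial^2F}{\partial x\,\partial y}
=\int_0^\infty\frac{zt\,dt}{(t^2+st+xy)^2}
\ge\int_0^\infty\frac{zt\,dt}{(t+s/2)^4}=\frac{2z}{3s^2}.
\]
The derivative of the density of $(Z_1,Z_2)$ with respect to $r$ equals its
mixed second derivative in the two variables. Integrating by parts, as in
Price's theorem \cite{price}, we get
\[
\Psi'(r)=\mathbb E\Bigl[xy\,\frac{\partial^2F}{\partial x\,\partial y}\Bigr]
\ge\frac23\,\mathbb E\,\frac{xyz}{s^2}.
\]
There are no boundary terms, because $F$ and the derivatives involved grow at
most exponentially in $(Z_1,Z_2)$. Since $\mathbb E\,s=1$, H\"older's
inequality gives
\[
\mathbb E\,\frac{xyz}{s^2}\ge\bigl(\mathbb E\,(xyz)^{1/3}\bigr)^3
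=\frac1{27}\,e^{(r-2-\theta^2)/3}\ge\frac1{54},
\]
where we used $|r|\le\theta\le1/250$. Thus $\Psi'\ge1/81$ on
$[-\theta,\theta]$, and Eq.~(\ref{eq:Psi}) completes the proof.
\end{proof}

\subsection{Properties of PPT states with small conditional entropy}

In this subsection, $\rho_{RE}$ is a PPT state with $\dim{\cal H}_R=d$ and
$H(R|E)\le q$, where $0<q\le1/400$. We restrict $E$ to the support of $\rho_E$
and define
\[
\Omega=\rho_E^{1/2},\qquad
G=\Omega^{-1}\rho_{RE}\,\Omega^{-1}=\sum_{\mu=1}^{d^2}e_\mu\otimes T_\mu.
\]
Here $\{e_\mu\}$ is an orthonormal basis of Hermitian matrices on
${\cal H}_R$, so the $T_\mu$ are Hermitian. Identity factors are omitted. We
write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the unnormalized
Hilbert--Schmidt norm and inner product. We first show that the $T_\mu$ almost
commute, and then we measure them jointly.

\begin{proposition}
\label{prop:commute}
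We have $\sum_\mu T_\mu^2\le1$ and
\[
\sum_\mu\|\Omega T_\mu\|_2^2\ge1-q,\qquad
\sum_\mu\|[T_\mu,\Omega]\|_2^2\le2q,\qquad
\sum_{\mu,\nu}\|[T_\mu,T_\nu]\Omega\|_2^2\le64q.
\]
\end{proposition}
\begin{proof}
Let $\Gamma$ denote transposition on $R$. The map $a\mapsto(\Tr a)1-a^T$ is
completely positive, since its Choi matrix is twice the antisymmetric
projector. Hence
\begin{equation}
Y^\Gamma\le1\otimes\Tr_RY\qquad\mbox{for every }Y\ge0.
\label{eq:WH}
\end{equation}
Put $\tilde G=G^\Gamma$. Both $G$ and $\tilde G$ are positive, and
$\Tr_RG=\Tr_R\tilde G=1$. By Eq.~(\ref{eq:WH}), $G\le1$ and $\tilde G\le1$.
Since $\Tr_RG^2=\Tr_R\tilde G^2=\sum_\mu T_\mu^2$, the operator
\[
N=1-\sum_\mu T_\mu^2=\Tr_R(G-G^2)=\Tr_R(\tilde G-\tilde G^2)
\]
satisfies $0\le N\le1$.

For operators on $RE$, write $\tau(Y)=\Tr[(1\otimes\rho_E)Y]$. Then
$\tau(G^2)\le\tau(G)=1$. Eq.~(\ref{eq:renyi}) gives
$\Tr(\Omega G\Omega G)\ge e^{-q}\ge1-q$. Since
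\[
0\le\|[G,\Omega]\|_2^2=2\tau(G^2)-2\Tr(\Omega G\Omega G),
\]
we obtain $\tau(G^2)\ge1-q$ and $\|[G,\Omega]\|_2^2\le2q$. These are the first
two displayed bounds of the proposition. The first also says that
$\Tr\rho_EN\le q$.

Next, $G(1-G)^2\ge0$ gives $\tau(G^3)\ge2\tau(G^2)-1\ge1-2q$. Moreover,
\[
\|N^{1/2}G\Omega\|_2\le\|N^{1/2}\Omega G\|_2+\|[G,\Omega]\|_2
\le(1+\sqrt2)\sqrt q,
\]
where we used $\Tr_RG^2\le1$. So $\tau(GNG)\le6q$. Applying
Eq.~(\ref{eq:WH}) to $\tilde G-\tilde G^2$ gives
$(\tilde G^2)^\Gamma\ge G-N$. All these estimates remain valid when $G$ and
$\tilde G$ are exchanged. Therefore
\begin{equation}
\tau\bigl(G(\tilde G^2)^\Gamma G\bigr)\ge1-8q,\qquad
\tau\bigl(\tilde G(G^2)^\Gamma\tilde G\bigr)\ge1-8q.
\label{eq:quartic}
\end{equation}

Take two copies $R_1$ and $R_2$ of $R$, and let $\mathsf S$ be their swap. Let
$G_1$ and $G_2$ be $G$ acting on $R_1E$ and on $R_2E$, and put
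$\Xi=G_1G_2\Omega$. Tracing out $R_1$ and then $R_2$ shows that
$\|\Xi\|_2\le1$. Write $G=\sum_{a,b}\ket a\bra b\otimes G_{ab}$. The blocks of
$\Xi$, $\mathsf S\Xi$, and $\Xi\mathsf S$ in row $(a,i)$ and column $(b,j)$ are
$G_{ab}G_{ij}\Omega$, $G_{ib}G_{aj}\Omega$, and $G_{aj}G_{ib}\Omega$,
respectively. Thus
\begin{align*}
\langle\Xi,\mathsf S\Xi\rangle
&=\sum_{a,b,i,j}\Tr[\rho_E\,G_{ji}G_{ba}G_{ib}G_{aj}]
=\tau\bigl(G(\tilde G^2)^\Gamma G\bigr),\\
\langle\Xi,\Xi\mathsf S\rangle
&=\sum_{a,b,i,j}\Tr[\rho_E\,G_{ji}G_{ba}G_{aj}G_{ib}]
=\tau\bigl(\tilde G(G^2)^\Gamma\tilde G\bigr).
\end{align*}
In the first line we used $\sum_bG_{ba}G_{ib}=(\tilde G^2)_{ai}$, and in the
second $\sum_aG_{ba}G_{aj}=(G^2)_{bj}$. By Eq.~(\ref{eq:quartic}), both
$\|\Xi-\mathsf S\Xi\|_2$ and $\|\Xi-\Xi\mathsf S\|_2$ are at most $4\sqrt q$.
Since $\mathsf S\Xi\mathsf S=G_2G_1\Omega$, we conclude that
$\|[G_1,G_2]\Omega\|_2\le8\sqrt q$. Expanding in the basis
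$e_\mu\otimes e_\nu$ gives the last bound.
\end{proof}

\begin{proposition}
\label{prop:measure}
There is a measurement on $E$, with outcome density $P(x)$ and conditional
states $\rho_R^x$, such that
\[
\int P(x)\bigl(1-\Tr[(\rho_R^x)^2]\bigr)\,dx\le20\,d\sqrt q.
\]
\end{proposition}
\begin{proof}
We couple the $T_\mu$ to Gaussian pointers, in the manner of Arthurs and Kelly
\cite{arthurs-kelly}. Let $p(y)$ be the centered Gaussian density on
$\mathbb R^{d^2}$ whose coordinates are independent with variance $\lambda$.
Put $T(y)=\sum_\mu y_\mu T_\mu$ and
\[
M_x=(2\pi)^{-d^2/2}\int e^{i\langle x,y\rangle}\sqrt{p(y)}\,e^{-iT(y)}\,dy.
\]
By Plancherel's theorem, $\int M_x^*M_x\,dx=1$. This is our measurement. It has
$P(x)=\|M_x\Omega\|_2^2$, and the coefficients $t_\mu(x)=\Tr e_\mu\rho_R^x$
satisfy $P(x)t_\mu(x)=\langle M_x\Omega,M_x\Omega T_\mu\rangle$. Completing the
square in $x_\mu$ gives
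\[
\|M_x\Omega(x_\mu-T_\mu)\|_2^2\ge\|M_x\Omega T_\mu\|_2^2-P(x)t_\mu(x)^2.
\]
We sum over $\mu$ and integrate. Since $\sum_\mu t_\mu(x)^2=\Tr[(\rho_R^x)^2]$,
Proposition~\ref{prop:commute} gives
\begin{equation}
\int P(x)\bigl(1-\Tr[(\rho_R^x)^2]\bigr)\,dx\le q+\delta^2,\qquad
\delta^2:=\sum_\mu\int\|M_x\Omega(x_\mu-T_\mu)\|_2^2\,dx.
\label{eq:impurity}
\end{equation}

We now estimate $\delta$. By Plancherel's theorem,
$\delta^2=\sum_\mu\int\|X_\mu(y)\|_2^2\,dy$, where, writing $T=T(y)$,
\[
X_\mu=i\partial_\mu\bigl(\sqrt p\,e^{-iT}\bigr)\Omega
-\sqrt p\,e^{-iT}\Omega T_\mu.
\]
Duhamel's formula turns this into
\begin{equation}
X_\mu=i(\partial_\mu\sqrt p)\,e^{-iT}\Omega
+\sqrt p\,e^{-iT}[T_\mu,\Omega]
+\sqrt p\int_0^1e^{-i(1-s)T}[T_\mu,e^{-isT}]\Omega\,ds.
\label{eq:three}
\end{equation}
In the norm $(\sum_\mu\int\|\cdot\|_2^2\,dy)^{1/2}$, the first term has size
$d/(2\sqrt\lambda)$, and the second has size at most $\sqrt{2q}$.

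For the third term, put $Y=e^{-isT}$. Every operator $X$ satisfies
$\|[Y,X]\|_2\le s\|[T,X]\|_2$ and $\sum_\mu\|T_\mu X\|_2^2\le\|X\|_2^2$. We
also have the identities
\[
[T_\mu,Y]\Omega=T_\mu[Y,\Omega]-[Y,T_\mu\Omega],\qquad
[T,T_\mu\Omega]=[T,T_\mu]\Omega+T_\mu[T,\Omega].
\]
Together they give
\[
\Bigl(\sum_\mu\|[T_\mu,Y]\Omega\|_2^2\Bigr)^{1/2}
\le2s\|[T,\Omega]\|_2+s\Bigl(\sum_\mu\|[T,T_\mu]\Omega\|_2^2\Bigr)^{1/2}.
\]
By Proposition~\ref{prop:commute}, the averages of $\|[T,\Omega]\|_2^2$ and
$\sum_\mu\|[T,T_\mu]\Omega\|_2^2$ under $p$ are at most $2\lambda q$ and
$64\lambda q$. The root mean square of the right side is therefore at most
$(2\sqrt2+8)s\sqrt{\lambda q}\le11s\sqrt{\lambda q}$. Minkowski's inequality in
Eq.~(\ref{eq:three}) now yields
\[
\delta\le\frac d{2\sqrt\lambda}+\sqrt{2q}+\frac{11}2\sqrt{\lambda q}.
\]
With $\lambda=d/(11\sqrt q)$, this becomes
$\delta\le(11d\sqrt q)^{1/2}+\sqrt{2q}$. Since $q\le d\sqrt q/20$, we get
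$q+\delta^2\le20d\sqrt q$, and Eq.~(\ref{eq:impurity}) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}

Note that $\log(1+\theta^2)<\theta^2$ and $2/81>1/41$. By
Propositions~\ref{prop:exact}, \ref{prop:capacity}, and \ref{prop:Delta}, a
sufficiently large $L$ gives a conjugate degradable channel with qutrit input
that has $Q^{(1)}\le\theta^2$, and has $\Delta\ge\theta/41$ on the state
$\psi$. Let $\cN_B$ now denote its $n$th tensor power. This channel is
conjugate degradable, so (W1) gives $C_p(\cN_E)=0$ and
$C_p(\cN_B)=Q(\cN_B)\le n\theta^2$.

On the state $\psi^{\otimes n}$, we have $\Delta\ge n\theta/41$ and
$0\le I_c(A\rangle B)\le n\theta^2$. By Proposition~\ref{prop:erasure}, both
$Q(\cN_B\otimes\cE_{2^n})$ and $Q(\cN_E\otimes\cE_{2^n})$ are at least
\[
\frac{n\theta}2\Bigl(\frac1{41}-\frac1{250}\Bigr)\ge\frac{n\theta}{100}.
\]
Since $\theta=1/k$, the theorem follows. \qed

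\subsection{Proof of Theorem \ref{thm:one-letter}}

Choose $k\ge250$ and $n$ with $n/k^2\le\epsilon$ and $n/(200k)\ge K$, and take
$\cN_B$ from Theorem~\ref{thm:example}. We use the direct sum of channels, as
in \cite{fukuda-wolf}. Let the isometry of $\cS_B$ be the direct sum of the
isometries of $\cN_B$ and $\cE_{2^n}$, with orthogonal output spaces for the
two summands at both the receiver and the environment. If $\rho_1$ and $\rho_2$
are the diagonal blocks of the input, then
\[
\cS_B(\rho)=\cN_B(\rho_1)\oplus\cE_{2^n}(\rho_2),\qquad
\cS_E(\rho)=\cN_E(\rho_1)\oplus\cE_{2^n}(\rho_2).
\]
With $t=\Tr\rho_1$, the coherent information of $\cS_B$ is $t$ times that of
$\cN_B$ at $\rho_1/t$, and it is zero if $t=0$. This is the perspective of a
concave function, so it is concave. It is also at most $\epsilon$. The
statements about one use now follow from (W2).

Restricting the input of $\cS_B^{\otimes2}$ to a subspace gives
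$\cN_B\otimes\cE_{2^n}$, and the same restriction of $\cS_E^{\otimes2}$ gives
$\cN_E\otimes\cE_{2^n}$. Hence $Q(\cS_B)$ and $Q(\cS_E)$ are at least
$n/(200k)\ge K$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

Let $\psi_{RA}$ be a pure input. We may take $\dim{\cal H}_R=d$. The output
state $\rho_{RE}$ is PPT, and $H(R|E)\le q$ by Eq.~(\ref{eq:Ic}). The
measurement of Proposition~\ref{prop:measure} decomposes $\rho_{RB}$ into
states $\rho_{RB}^x$. The entanglement of formation is convex and is bounded by
the entropy of a marginal, so
\[
E_F(\rho_{RB})\le\int P(x)H(\rho_R^x)\,dx.
\]
A state on $\mathbb C^d$ with largest eigenvalue $1-\eta$ has purity at most
$1-\eta$ and entropy at most $\eta\log(ed/\eta)$. The last function is concave
and increasing on $[0,d]$. Since $20d\sqrt q\le d$, Jensen's inequality and
Proposition~\ref{prop:measure} give
\[
E_F(\rho_{RB})\le20d\sqrt q\,\log\frac{e}{20\sqrt q}
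\le10d\sqrt q\,\log\frac1q.
\]
The theorem follows from Eq.~(\ref{eq:wy}). \qed

\section{Conclusion}
\label{sec:conclusion}

The single letter formula for less noisy channels is a statement about repeated
uses of one channel. For two different less noisy channels, the individual
capacities place no bound on the joint capacity, even when one channel is
degradable and the other is conjugate degradable. For conjugate degradable
channels of input dimension at most $d$, with $d\ge3$ fixed, Eq.~(\ref{eq:law})
determines the largest gain at small capacity up to a logarithmic factor.

Two questions remain. First, our converse uses the PPT property of the
complementary channel. We do not know whether some other less noisy channel of
fixed input dimension can beat the exponent $1/2$ with an erasure channel as
its partner. Second, we have not determined the dependence on the input
dimension. Theorem~\ref{thm:example} gives a gain of order $\sqrt{q\log d}$
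when $q$ is at most a small constant times $\log d$, whereas the bound in
Theorem~\ref{thm:converse} is linear in $d$.

\end{document}
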